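\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Adaptive Relaxation Can Stall the Randomized Extended Bregman-Kaczmarz Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong, Xiao, Yin and Yin proposed the adaptive randomized averaging block extended Bregman-Kaczmarz (aRABEBK) method as a faster replacement for its constant-relaxation counterpart. We show that it can be arbitrarily slower, already for consistent minimum-norm problems. On an explicit $3\times3$ system with large condition number $\kappa$, whose solution is the leading singular vector, constant relaxation reaches any expected error $t\in[\kappa^{-1},1/9]$ in $O(\log(1/t))$ iterations. With probability at least $1/5$, aRABEBK with its recommended parameters needs order $\kappa^2\log(1/t)$ iterations, which matches the known upper bound. In Hilbert space, convergence itself can be lost. For each scaling parameter in $(0,2)$ of the row update, we construct a Hilbert--Schmidt system with countably many blocks of at most two rows on which the iterates almost surely converge weakly but not in norm, while constant relaxation converges in norm. The same holds for the exact line search rule. Conversely, capping the $k$-th relaxation parameter at order $\log^2k$ guarantees norm convergence of the row iteration.
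\end{abstract}

\section{Introduction}
Given a matrix $A$, data $b$, a strongly convex regularizer $f$ and a misfit function $g^*$, the combined optimization problem is
\begin{equation}\label{eq:main}
\min_x f(x)\quad\text{s.t.}\quad Ax=\hat y,\qquad \hat y=\arg\min_{y\in\mathcal R(A)}g^*(b-y).
\end{equation}
With $g^*=\frac12\|\cdot\|^2$, the choice $f=\lambda\|\cdot\|_1+\frac12\|\cdot\|^2$ gives sparse least squares, and $\lambda=0$ gives the minimum-norm least-squares problem. Our lower bounds already hold in the minimum-norm case with exact data $b=A\hat x$.

Dong, Xiao, Yin and Yin \cite{DXYY} solve \eqref{eq:main} by the aRABEBK method, which computes each relaxation parameter from the residual of the sampled block. They prove expected linear convergence. For the minimum-norm problem, the leading contraction factor of their primary iterates is
\begin{equation}\label{eq:K}
1-\frac1K,\qquad K=\frac{\beta_{\max}\|A\|_F^2}{\sigma_{\min}^2(A)},
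\end{equation}
where $\beta_{\max}\le1$ depends on the row partition. The constant-relaxation variant cRABEBK has the same factor. Dong et al.\ therefore place the benefit of adaptivity in the phase before the asymptotic regime, and their experiments show a gain in every test.

It is natural to try to turn this gain into a theorem. With the recommended scaling, the adaptive step minimizes the error along the block direction, so a single adaptive step is never worse than a constant one. One might hope that aRABEBK is never much slower than cRABEBK. One might at least hope for a bound free of $\sigma_{\min}(A)$ when $\hat x$ is smooth, since $\sigma_{\min}(A)$ tends to zero under refinement of an inverse problem. We show that neither improvement is possible.

\subsection{Background and related work}
The randomized Kaczmarz method \cite{SV} was extended to inconsistent systems in \cite{ZF} and to problem \eqref{eq:main} in \cite{SLTW}. Necoara \cite{Nec} analyzed averaging block updates with constant and adaptive extrapolation, and Du, Si and Sun \cite{DSS} combined block averaging with the extended scheme. Zeng, Han, Su and Xie \cite{ZHSX} proved linear convergence of adaptive extended methods for general sampling. These rates depend on the smallest nonzero singular value of $A$ or of a reweighted version of $A$. The adaptive bounds in \cite{ZHSX,DXYY} also involve the smallest nonzero singular values of the blocks.

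The closest work on ill-posed problems is that of Jin, Lu and Zhang \cite{JLZ}. For finitely many blocks and exact data, they prove mean-square norm convergence of stochastic mirror descent with the same adaptive step, provided that it is truncated at a fixed constant \cite[Theorem 3.2]{JLZ}. For constant steps they also obtain a rate under a source condition. The adaptive step is a stochastic Polyak step. Orabona and D'Orazio \cite{OD} give negative results for such steps when the target value is underestimated or interpolation fails. In our examples all blocks have a common solution and the target value is exact.

Norm convergence can fail for alternating projections onto convex sets \cite{Hun} and for products of projections onto three subspaces \cite{KM,KP}. We borrow from these works the idea of rotating the error through an orthonormal sequence with summable losses. They prescribe the order of the projections. Here the order is independent and random, and under such sampling exact block projections do converge in norm (Remark~\ref{rem:cap}). Our new ingredient is a block of two rows that takes one long step and then, however often it is drawn within a given horizon, does almost nothing. Its own long step puts it into a slow oscillation, of the kind studied by Akaike \cite{Aka} for steepest descent.

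\subsection{Main contributions}
Throughout, the auxiliary iteration uses single columns and the scaling $\delta_z=1$ recommended in \cite{DXYY}.
\begin{enumerate}
\item We give a $3\times3$ system with two row blocks on which aRABEBK with $\delta_x=1$ needs order $K\log(1/t)$ iterations to reach error $t$, with probability at least $1/5$. On the same system cRABEBK needs $O(\log(1/t))$ iterations. This holds for $t$ from $1/9$ down to order $K^{-1/2}$ (Theorem~\ref{thm:finite}). As a consequence, randomized block coordinate descent with exact line search has no rate in terms of the smoothness constant and the initial distance alone.
\item For each $\delta_x\in(0,2)$, and for each of the adaptive and exact line search rules of \cite{DXYY}, we construct a Hilbert--Schmidt system with countably many blocks on which the method almost surely fails to converge in norm (Theorem~\ref{thm:infinite}). The solution can satisfy every H\"older source condition. The blocks have at most two rows, and the row iteration cannot fail with blocks of one row.
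\item For the row iteration on consistent systems, we prove that a cap of order $\log^2k$ restores norm convergence. With finitely many blocks and $\delta_x=1$, a constant cap gives a polynomial rate under a source condition (Theorem~\ref{thm:cap}).
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:prelim} recalls the method and two elementary facts about it. Section~\ref{sec:examples} constructs the examples, and Section~\ref{sec:analysis} analyzes them. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
The matrix $A$ is real, finite or infinite, with $\|A\|_F<\infty$. We write $\|\cdot\|$ for the $\ell^2$-norm. The rows are partitioned into finite sets $\mathcal I_i$, with nonzero blocks $A_i=A_{\mathcal I_i,:}$. We call $\|A_i\|_F^2$ the \emph{weight} of block $i$ and put
\[
p_i=\frac{\|A_i\|_F^2}{\|A\|_F^2},\qquad
\beta_{\max}=\sup_i\frac{\sigma_{\max}^2(A_i)}{\|A_i\|_F^2},\qquad
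\beta_{\min}=\inf_i\frac{\sigma_{\min}^2(A_i)}{\|A_i\|_F^2},
\]
where $\sigma_{\min}$ is the smallest nonzero singular value.

For the minimum-norm problem, the method starts from $x_0=0$ and $z_0=b$. At step $k\ge0$ it independently draws a column $j$ with probability $\|A_{:,j}\|^2/\|A\|_F^2$ and a row block $i$ with probability $p_i$. It then sets
\begin{equation}\label{eq:method}
\begin{aligned}
z_{k+1}&=z_k-\frac{\ip{A_{:,j}}{z_k}}{\|A_{:,j}\|^2}A_{:,j},\\
x_{k+1}&=x_k+\frac{\alpha_k}{\|A_i\|_F^2}A_i^\top r,\qquad r=(b-z_{k+1})_{\mathcal I_i}-A_ix_k.
\end{aligned}
\end{equation}
If $r=0$, then $x_{k+1}=x_k$. Writing $\delta=\delta_x\in(0,2)$, the adaptive, exact line search and constant rules are
\begin{equation}\label{eq:rules}
\alpha^{\rm ad}=\delta\frac{\|A_i\|_F^2\|r\|^2}{\|A_i^\top r\|^2},\qquad
\alpha^{\rm ex}=\delta\frac{\|A_i\|_F^2\|A_i^\top r\|^2}{\|A_iA_i^\top r\|^2},\qquad
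\alpha^{\rm c}=\frac1{\beta_{\max}}.
\end{equation}
The first defines aRABEBK and the third defines cRABEBK. The second, with $\delta=1$, is that of \cite[Proposition 3.1]{DXYY}.

When $b=A\hat x$ and the auxiliary variable is zero, the error $e_k=\hat x-x_k$ follows the \emph{row iteration}
\begin{equation}\label{eq:row}
e_{k+1}=e_k-\gamma_kA_i^\top A_ie_k,\qquad \gamma_k=\alpha_k/\|A_i\|_F^2 .
\end{equation}

\begin{definition}
A rule that determines $\alpha_k$ from the past and the current block is \emph{admissible} with parameter $\delta\in(0,2)$ if $\delta\le\alpha_k\le\alpha^{\rm ad}$ whenever $A_ie_k\neq0$. When $A_ie_k=0$ we put $\alpha_k=\delta$.
\end{definition}

The adaptive rule is admissible, and so is $\min\{\alpha^{\rm ad},\Gamma\}$ for $\Gamma\ge\delta$. The exact line search rule is admissible by the Cauchy--Schwarz inequality. The constant rule is admissible with $\delta=1$.

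\begin{lemma}\label{lem:descent}
For an admissible step \eqref{eq:row} and any $\psi$ with $A_i\psi=0$,
\begin{equation}\label{eq:fejer}
\|e_{k+1}-\psi\|^2\le\|e_k-\psi\|^2-(2-\delta)\gamma_k\|A_ie_k\|^2 .
\end{equation}
In particular, $\|e_k\|$ is nonincreasing and
\begin{equation}\label{eq:energy}
\E\sum_{k\ge0}\|Ae_k\|^2\le\frac{\|A\|_F^2\|e_0\|^2}{\delta(2-\delta)} .
\end{equation}
If $A$ is injective, then $e_k\to0$ weakly, almost surely.
\end{lemma}

\begin{proof}
Admissibility gives $\|e_{k+1}-e_k\|^2\le\delta\gamma_k\|A_ie_k\|^2$, and \eqref{eq:fejer} follows by expanding the square. For \eqref{eq:energy}, take $\psi=0$, use $\alpha_k\ge\delta$, take expectations and sum. Thus $e_k$ is bounded and $Ae_k\to0$ almost surely. This implies weak convergence when $\mathcal R(A^\top)$ is dense.
\end{proof}

\begin{lemma}\label{lem:reduction}
Let $\hat x$ be a multiple of a coordinate vector whose column in $A$ is nonzero and orthogonal to all other columns, and let $b=A\hat x$. Let $k_0$ be the first step at which this column is drawn. Then $x_k=0$ for $k\le k_0$, and $(\hat x-x_{k_0+k})_{k\ge0}$ is the row iteration started at $\hat x$.
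\end{lemma}

\begin{proof}
The other columns leave $z=b$ unchanged, so $r=0$ before step $k_0$. Since $b$ is a multiple of the drawn column, $z_k=0$ for $k>k_0$. The row draws are independent of $k_0$.
\end{proof}

\section{The Proposed Examples}\label{sec:examples}

\subsection{A system with three unknowns}
For small $\eps>0$, let
\begin{equation}\label{eq:A3}
A=\begin{pmatrix}\eps&\eps&0\\ \eps^3&0&1\\ 1&-\eps^2&-\eps^3\end{pmatrix},\qquad
\hat x=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad
\mathcal I_1=\{1,2\},\quad\mathcal I_2=\{3\},
\end{equation}
and $b=A\hat x$. Then
\[
A^\top A=\begin{pmatrix}1+\eps^2+\eps^6&0&0\\0&\eps^2+\eps^4&\eps^5\\0&\eps^5&1+\eps^6\end{pmatrix}.
\]
Hence $\hat x$ is the leading right singular vector and Lemma~\ref{lem:reduction} applies. Moreover, $\beta_{\max}=1$, the condition number is $\kappa=(1+o(1))\eps^{-1}$, and $K=(2+o(1))\eps^{-2}$. The first column and each row block have probability $\frac12+O(\eps^2)$.

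The idea is as follows. Constant relaxation almost ignores the first row, and the third row removes almost all of the error. An adaptive step on the first block instead takes the error to about $(\frac12,-\frac12,-\frac\eps2)$. The third row then leaves about $(0,-\frac12,-\frac\eps2)$. The small last entry, created by the long step, now keeps the adaptive parameter bounded. The first block therefore cannot undo what it has done.

\subsection{A block that acts only once}
We next isolate this effect. Fix $\delta\in(0,2)$. Put $\nu=1$ for the adaptive rule and $\nu=2$ for the exact line search rule, so that
\[
\gamma=\delta\,\ip{e}{H^\nu e}/\ip{e}{H^{\nu+1}e},\qquad H=A_i^\top A_i.
\]
The step is unchanged when the block is rescaled. A block with a single row parallel to a unit vector $w$ acts as $I-\delta ww^\top$.

\begin{definition}
Let $v,g,d$ be orthonormal, and let $B\ge1$ and $\eps>0$ satisfy $\tau:=B\eps^{\nu+2}<1$. A \emph{gate} is a nonzero multiple of the block with the two rows
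\[
c=\sqrt{1-\tau^2}\,v+\tau g\qquad\text{and}\qquad\eps d .
\]
\end{definition}

\begin{lemma}\label{lem:gate}
For all $m\in(0,1)$, $T\in\mathbb N$ and $\omega>0$ there is $B\ge1$ such that the following holds for all sufficiently small $\eps$. Let the gate be applied at most $T$ times. Between applications, the error $e$ may change in any way that preserves $\ip ev$. Suppose that
\begin{itemize}
\item at the first application, $\ip ev=0$ and $|\ip eg|\ge m$;
\item at every application, $\|e\|\le1$ and $|\ip ed|\ge m$.
\end{itemize}
Then the first application maps $e$ to within $\omega$ of $(I-\delta dd^\top)e$, and each later application moves $e$ by at most $\omega$.
\end{lemma}

\begin{proof}
Write $\ip ec=\eps^\nu\xi$ and $\ip ed=P$. Since $c$ and $d$ are orthonormal, the step is
\begin{equation}\label{eq:gate}
e\mapsto e-\gamma(\eps^\nu\xi\,c+\eps^2P\,d),\qquad
\gamma=\delta\frac{\xi^2+P^2}{\xi^2+\eps^2P^2}.
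\end{equation}
Let $\xi_j,P_j,\gamma_j$ be the values at the $j$-th application. Between applications $\ip ec$ changes by at most $2\tau$, so
\[
|\xi_{j+1}-(1-\gamma_j)\xi_j|\le2B\eps^2 .
\]
The implied constants below depend only on $\delta,m,T,B$.

At the first application, $mB\eps^2\le|\xi_1|\le B\eps^2$. Hence $\eps^2\gamma_1=\delta+O(\eps^2)$, and the displacement is $-\delta P_1d+O(\eps)$. For small $\eps$ we also get $\delta mB/2\le|\xi_2|\le2B$.

We claim that each $\xi_j$, $2\le j\le T$, lies in a compact subset of $\mathbb R\setminus\{0\}$ that depends only on $\delta,m,T,B$. If this holds for $j$, then $\gamma_j=O(1)$ and
\[
\xi_{j+1}=(1-\delta)\xi_j-\delta P_j^2/\xi_j+O(\eps^2),
\]
which bounds $|\xi_{j+1}|$ from above. If $\delta\ge1$, the two main terms cannot cancel, so $|\xi_{j+1}|\ge m^2/(2|\xi_j|)$ for small $\eps$. In this case we take $B=1$. If $\delta<1$, then $|\xi_j|\ge2/\sqrt{1-\delta}$ implies $|\xi_{j+1}|\ge\frac12(1-\delta)|\xi_j|$ for small $\eps$. In this case we choose $B$ so that
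\[
\frac{\delta mB}2\Big(\frac{1-\delta}2\Big)^T\ge\frac2{\sqrt{1-\delta}} .
\]
The claim follows by induction. By \eqref{eq:gate}, every displacement after the first is $O(\eps)$.
\end{proof}

\subsection{An infinite system}\label{sec:construction}
Fix also $\eta\in(0,\frac12]$. The coordinate vectors of $\ell^2$ are labelled $u_0,u_1,u_2,\dots$ and $v_{l,j},w_{l,j}$, where $l\ge1$ and $1\le j\le N_l$. Stage $l$ of the construction turns the error from $u_l$ to $u_{l+1}$ by means of $N_l$ gates. Rapidly decreasing weights make the first draws of the gates occur in the right order.

\paragraph{Directions.}
Let $M=\lceil2/\delta\rceil$, $\theta_l=\pi/(2N_l)$ and $\chi_l=(M+\frac12)\theta_l$. Choose $N_l$ so large that $\chi_l\le\pi/4$ and $N_l\chi_l^2\le\eta2^{-l}$. Put
\[
\varkappa_l=\frac{\cos\chi_l}{\cos(\chi_l-\theta_l)},\qquad
\rho_l=1-\frac{\tan(\chi_l-\theta_l)}{\tan\chi_l}=\frac{\sin\theta_l}{\sin\chi_l\cos(\chi_l-\theta_l)} .
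\]
Then $0<\rho_l\le2\theta_l/\sin2\chi_l\le\pi/(2M+1)<\delta$. Since $1-\chi_l^2/2\le\varkappa_l\le1$, we have
\begin{equation}\label{eq:loss}
\varkappa_l^{N_l}\ge1-\eta2^{-l-1}.
\end{equation}
Write $u_l(\phi)=\cos\phi\,u_l+\sin\phi\,u_{l+1}$ and define the unit vectors
\begin{gather*}
g_{l,j}=u_l\big((j-1)\theta_l+\chi_l\big),\qquad
t_{l,j}=u_l\big((j-1)\theta_l+\chi_l-\tfrac\pi2\big),\\
d_{l,j}=\sqrt{\rho_l/\delta}\;t_{l,j}+\sqrt{1-\rho_l/\delta}\;w_{l,j}.
\end{gather*}
In the basis $(g_{l,j},t_{l,j})$, the vectors $u_l((j-1)\theta_l)$ and $u_l(j\theta_l)$ have polar angles $\chi_l$ and $\chi_l-\theta_l$. Therefore
\begin{equation}\label{eq:turn}
(I-\delta d_{l,j}d_{l,j}^\top)\,u_l((j-1)\theta_l)\in\varkappa_l\,u_l(j\theta_l)+\mathbb Rw_{l,j}.
\end{equation}
For an integer $n$, the number $\ip{u_l(n\theta_l)}{t_{l,j}}$ is the sine of an odd multiple of $\theta_l/2$. Its modulus is thus at least $\sin(\theta_l/2)$. This includes $u_{l+1}=u_l(N_l\theta_l)$. With $m_l=\frac14\sqrt{\rho_l/\delta}\,\sin(\theta_l/2)\sin\theta_{l+1}$, we obtain
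\begin{equation}\label{eq:visible}
\begin{aligned}
|\ip{u_l(n\theta_l)}{d_{l,j}}|&\ge4m_l&&(0\le n\le N_l),\\
|\ip{u_{l+1}(n\theta_{l+1})}{d_{l,j}}|&\ge4m_l&&(0\le n<N_{l+1}).
\end{aligned}
\end{equation}
Also $\ip{u_l((j-1)\theta_l)}{g_{l,j}}=\cos\chi_l\ge4m_l$.

\paragraph{Blocks.}
Stage $l$ consists of the following blocks:
\begin{itemize}
\item the gates $(l,j)$, built from $v_{l,j},g_{l,j},d_{l,j}$ with parameters $\eps_l,\tau_l\le\frac12$ chosen below;
\item the \emph{helpers} $(l,j)$, each a single row parallel to $w_{l,j}$;
\item one \emph{cleaning row}, parallel to $u_l$.
\end{itemize}
Let $X_l$ be the span of $u_1,\dots,u_l$ and of the vectors $v,w$ of the stages before $l$. For $l\ge2$, let $p_l^*$ be the least weight in those stages, and put $C_l=6\dim X_l/\sqrt{p_l^*}$. For any matrix $A$ containing these blocks,
\begin{equation}\label{eq:clean}
\|e-\ip e{u_l}u_l\|\le C_l\|Ae\|+2N_{l-1}\tau_{l-1}\qquad(e\in X_l,\ \|e\|\le1).
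\end{equation}
To see this, put $S=\sqrt{2/p_l^*}\,\|Ae\|$. The inner products of $e$ with $u_1,\dots,u_{l-1}$, and with the vectors $w,c$ of the earlier stages, are at most $S$ in modulus. For each earlier gate, $|\ip ev|\le2|\ip ec|+2\tau|\ip eg|$. Here $|\ip eg|\le2S$ in the stages up to $l-2$, and $|\ip eg|\le1$ in stage $l-1$. Summing over the coordinates gives \eqref{eq:clean}.

\paragraph{Weights and times.}
Choose a decreasing positive sequence $\omega_l$ with $4\omega_l\le\min\{m_l,\eta2^{-l-1}\}$, and integers $R_l\ge1$ with $|1-\delta|^{R_l}\le\omega_l/N_l$. Put
\[
\zeta_l=\frac{\eta2^{-l}}{16N_l},\qquad Q=\frac4{\eta\delta(2-\delta)} .
\]
Choose $L_l$ so that a block of probability $\zeta_l$ appears at least $R_l$ times in $L_l$ draws with probability at least $1-\zeta_l$. Each helper of stage $l$ gets weight $\zeta_l$.

The other weights are defined recursively, starting from $T_{1,0}=0$. For $j=1,\dots,N_l$, gate $(l,j)$ gets weight $p_{l,j}$, where
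\[
p_{l,j}=\frac{\zeta_l}{T_{l,j-1}+L_l},\qquad T_{l,j}=\Big\lceil\frac1{\zeta_lp_{l,j}}\Big\rceil+L_l .
\]
Put $T_l=T_{l,N_l}$ and give the cleaning row of stage $l$ weight $\zeta_l/T_l$. This determines $C_{l+1}$, and we set
\begin{equation}\label{eq:wait}
T_{l+1,0}=T_l+\big\lceil QC_{l+1}^2/\omega_{l+1}^2\big\rceil .
\end{equation}
None of these weights or times depends on the parameters $\eps_l,\tau_l$.

\paragraph{Gate parameters and two last rows.}
Choose $B_l$, and then $\eps_l$, so that Lemma~\ref{lem:gate} holds with
\[
m=m_l,\qquad T=T_{l+1},\qquad\omega=\omega_{l+1}/T_{l+2}.
\]
We decrease $\eps_l$ if necessary so that $\eps_l,\tau_l\le\frac12$, $2N_l\tau_l\le\omega_{l+1}$ and $2(\tau_1+\eps_1^2)\le\eta/(4T_2)$.

Let $A_\circ$ consist of all stages. Its total weight is at most $\sum_l3N_l\zeta_l<\frac14$. Let $h$ be the component of $A_\circ^\top A_\circ u_1$ orthogonal to $u_1$. Only the gates of stage $1$ contribute to it, so $h\in X_2$ and $\|h\|\le\tau_1+\eps_1^2$. If $h\ne0$, append the \emph{correcting row}
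\[
\|h\|^{1/2}\big(u_1-h/\|h\|\big)
\]
as a separate block. Its weight is $2\|h\|\le\eta/(4T_2)$, and it adds $\|h\|u_1-h$ to $A_\circ^\top A_\circ u_1$. Finally, append a single row parallel to $u_0$ that brings the total weight to $1$.

Call the resulting matrix $A^{[\eta]}$. Its weights are its sampling probabilities, and the column of $u_1$ is orthogonal to all other columns. It is injective, because every coordinate vector is a finite combination of its rows.

\section{Convergence Analysis}\label{sec:analysis}
We begin with the finite system.

\begin{theorem}\label{thm:finite}
For the system \eqref{eq:A3} and all sufficiently small $\eps$, the following hold.
\begin{enumerate}
\item[(a)] The cRABEBK iterates satisfy $\E\|x_k-\hat x\|\le2(2/3)^{\lfloor k/2\rfloor}+5\eps^2$ for all $k$.
\item[(b)] With probability at least $1/5$, the aRABEBK iterates with $\delta_z=\delta_x=1$ satisfy
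\[
\|x_k-\hat x\|\ge\tfrac13\exp(-6\eps^2k)\qquad\text{for all }k\le\eps^{-3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The two constant-relaxation steps are linear nonexpansive maps $F_1,F_2$. By \eqref{eq:A3}, $\|F_1\hat x-\hat x\|\le2\eps^2$ and $\|F_2\hat x\|\le2\eps^2$. Suppose that block $2$ first appears at the $J$-th step of the row iteration. From then on the error is at most $\|F_2F_1^{J-1}\hat x\|\le2J\eps^2$, and $\E J\le5/2$. This step has occurred within $k$ iterations if column $1$ appears in the first $\lfloor k/2\rfloor$ iterations and block $2$ in the next $\lfloor k/2\rfloor$. Since the error never exceeds $1$, (a) follows.

(b) By Lemma~\ref{lem:reduction} it suffices to treat the row iteration. We follow the full residual $Ae=(r_1,r_2,r_3)^\top$ and use
\[
G=AA^\top=\begin{pmatrix}2\eps^2&\eps^4&\eps-\eps^3\\ \eps^4&1+\eps^6&0\\ \eps-\eps^3&0&1+\eps^4+\eps^6\end{pmatrix}.
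\]
Block $2$ subtracts $(r_3/G_{33})G_{:,3}$ from the residual. Block $1$ subtracts $\gamma(r_1G_{:,1}+r_2G_{:,2})$, where
\begin{equation}\label{eq:gamma}
\gamma=\frac{1+s^2}{2\eps^2+2\eps^4s+(1+\eps^6)s^2},\qquad s=\frac{r_2}{r_1}.
\end{equation}
This value of $\gamma$ makes the new pair $(r_1,r_2)$ orthogonal to the old one.

\emph{The first two steps.} With probability $\frac14+O(\eps^2)$, the first two draws are block $1$ and then block $2$. We condition on this event. Initially $Ae=(\eps,\eps^3,1)^\top$, so $s=\eps^2$ and $\eps^2\gamma=\frac12+O(\eps^2)$. Hence
\[
Ae_1=\begin{pmatrix}O(\eps^3)\\-\eps/2+O(\eps^3)\\1/2+O(\eps^2)\end{pmatrix},\qquad
Ae_2=\begin{pmatrix}-\eps/2+O(\eps^3)\\-\eps/2+O(\eps^3)\\0\end{pmatrix}.
\]

\emph{The later steps.} Put $L=\log|s|$ and $U=-G_{13}r_3/(G_{33}r_1)$. After two steps, $L=O(\eps^2)$ and $U=0$. With $\mu=1-\gamma\eps^2(2+\eps^2s)$, the exact updates are
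\[
\begin{array}{llll}
\text{block 1:}& r_1'=\mu r_1,& L'=-L,& U'=(U+\gamma G_{13}^2/G_{33})/\mu,\\[3pt]
\text{block 2:}& r_1'=(1+U)r_1,& L'=L-\log(1+U),& U'=0.
\end{array}
\]
Let $\Omega=\{|L|\le\frac14,\ 0\le U\le\eps^{7/4}\}$. On $\Omega$, \eqref{eq:gamma} gives $\gamma=1+\exp(-2L)+O(\eps^2)\le2.7$. So for block $1$,
\begin{equation}\label{eq:U}
\exp(-6\eps^2)\le\mu\le1,\qquad U'=U+\eps^2\big(1+\exp(-2L)\big)+O(\eps^{15/4}).
\end{equation}
Block $2$ does not decrease $|r_1|$ on $\Omega$. Now $\|e\|\ge|r_1|/(\sqrt2\eps)$ and $1/(2\sqrt2)>1/3$. Therefore the bound in (b) holds as long as the state stays in $\Omega$, and it holds for $e_0,e_1$ by monotonicity. It remains to show that the probability of leaving $\Omega$ within $\eps^{-3}$ steps tends to zero.

By \eqref{eq:U}, $0\le U'\le U+3\eps^2$. An exit through the bound on $U$ thus requires at least $\eps^{-1/4}/3$ consecutive draws of block $1$. This has probability at most $\eps^{-3}(2/3)^{\eps^{-1/4}/3}=o(1)$.

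To control $L$, consider
\[
V=L^2-\tfrac23LU+\tfrac13\eps^2L(1+\cosh2L).
\]
On $\Omega$, the updates above give
\[
V'-V=\begin{cases}\ \ \frac43LU-\frac23\eps^2L\sinh2L+O(\eps^{7/2})&\text{for block }1,\\[2pt]
-\frac43LU+O(\eps^{7/2})&\text{for block }2.\end{cases}
\]
Both probabilities are $\frac12+O(\eps^2)$, and $L\sinh2L\ge0$. The expected increment of $V$ is therefore at most $C\eps^{7/2}$ for an absolute constant $C$. Stop at the first exit or after $\lfloor\eps^{-3}\rfloor$ steps, whichever comes first. We start with $V=O(\eps^4)$, and $V=L^2+O(\eps^{7/4})$ up to and including the stopping time. Hence $\E L^2=O(\eps^{1/2})$ at that time. By Markov's inequality, an exit with $|L|>\frac14$ has probability $O(\eps^{1/2})$. The bound in (b) thus holds with probability at least $\frac14-o(1)$.
\end{proof}

\begin{remark}[Sharpness of the iteration count]
Let $\eps/2\le t\le1/9$. On the event in (b), aRABEBK needs at least
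\[
\tfrac1{12}\eps^{-2}\log(1/t)\ge\tfrac1{25}K\log(1/t)
\]
iterations to reach error $t$. Up to an absolute constant, this is the count given by \eqref{eq:K}. By (a), cRABEBK has expected error at most $t$ after $O(\log(1/t))$ iterations.

Exact projection onto the sampled block is also fast here, since the angle between the null spaces of $A_1$ and $A_2$ tends to $\pi/4$. From any given point, the error after an adaptive step lies between the errors after these two kinds of step. Yet the adaptive method is much slower than both.

The small norm of the first row is not the cause. Replacing the first two rows by their sum and difference, divided by $\sqrt2$, leaves $x_k$ unchanged and puts all row norms in $[0.7,1.1]$.
\end{remark}

\begin{remark}[Perturbations and sparse problems]
Both row blocks have full row rank, so the updates are continuous in the data and the iterate. Only finitely many sequences of draws occur for $k\le\eps^{-3}$. For these $k$, both bounds therefore persist in a neighbourhood of $(A,b)$ that depends on $\eps$, with $6\eps^2$ in place of $5\eps^2$ and $\frac14$ in place of $\frac13$.

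They also persist, for the relative error, in the sparse problem with any fixed $\lambda$ and right-hand side $Rb$, once $R$ is large enough in terms of $\lambda$ and $\eps$. Indeed, dividing the iterates by $R$ replaces the shrinkage threshold by $\lambda/R$, and the shrinkage operator tends uniformly to the identity.
\end{remark}

\begin{remark}[Block coordinate descent]
Put $F(y)=\frac12\|\hat x-A^\top y\|^2$ and $y_0=0$. In the variable $e=\hat x-A^\top y$, randomized block gradient descent on $F$ with exact line search is the adaptive row iteration with $\delta=1$. The function $F$ is $2$-smooth, and its minimizer $A\hat x/\sigma_{\max}^2(A)$ has norm at most $1$. The proof of (b) also applies to uniform sampling, and gives $\E F(y_k)\ge\exp(-12)/90$ for $k\le\eps^{-2}$.

Hence no bound that tends to zero can depend only on $k$, the dimension, the smoothness constant and the initial distance. With constant steps there is such a bound, of order $1/k$ \cite{LX}. For exact line search, the level-set radius used in \cite{Nes} cannot be replaced by the initial distance.
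\end{remark}

Before turning to the infinite system, we show what a cap on the relaxation parameter guarantees. Part (a) adapts Temlyakov's convergence argument for weak greedy algorithms \cite{Tem}, and part (b) adapts the rate argument of DeVore and Temlyakov \cite{DT}. For finitely many uniformly sampled blocks and a constant cap, (a) follows from \cite[Theorem 3.2]{JLZ}.

\begin{theorem}\label{thm:cap}
Let $A$ be injective with $\|A\|_F<\infty$, and consider the row iteration with an admissible rule.
\begin{enumerate}
\item[(a)] Suppose that $\alpha_k\le\Gamma_k$, where $\Gamma_k$ is deterministic and nondecreasing with $\sum_{k\ge1}1/(k\sqrt{\Gamma_k})=\infty$. Then $\|e_k\|\to0$ almost surely.
\item[(b)] Suppose that there are finitely many blocks, $\delta=1$, $\alpha_k\le\Gamma$ and $e_0=A^\top y_0\ne0$. With $\Lambda=(\Gamma/\min_ip_i)^{1/2}$,
\[
\E\|e_k\|^2\le\|e_0\|^2\Big(1+\frac{k\|e_0\|^2}{\|A\|_F^2\|y_0\|^2}\Big)^{-1/(1+2\Lambda)}.
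\]
\end{enumerate}
\end{theorem}

\begin{proof}
Normalize $\|A\|_F=\|e_0\|=1$. Let $\E_k$ denote expectation given the draws before step $k$, and let $\alpha_{k,i}$ be the parameter used if block $i$ is drawn at that step. Put $D_k=e_k-e_{k+1}$ and
\[
q_k=\Big(\sum_i\alpha_{k,i}\|A_ie_k\|^2\Big)^{1/2}\ge\sqrt\delta\,\|Ae_k\|.
\]
By Lemma~\ref{lem:descent} and its proof,
\begin{equation}\label{eq:q}
(2-\delta)q_k^2\le\|e_k\|^2-\E_k\|e_{k+1}\|^2,\qquad\E_k\|D_k\|^2\le\delta q_k^2 .
\end{equation}

(a) By \eqref{eq:q}, $\sum_kq_k^2<\infty$ almost surely. Also, the martingale $Z_n=\sum_{k<n}(D_k-\E_kD_k)$ is bounded in $L^2$, so it converges in norm almost surely. We have
\[
\|e_n\|^2=\ip{e_0-Z_n}{e_n}-\sum_{k<n}\ip{\E_kD_k}{e_n}.
\]
The first term tends to zero, because $e_n\to0$ weakly. Since $\E_kD_k=\sum_i\alpha_{k,i}A_i^\top A_ie_k$, the modulus of the sum is at most $\sqrt{\Gamma_n/\delta}\;q_n\sum_{k<n}q_k$. The Cauchy--Schwarz and Hardy inequalities give
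\[
\sum_{n\ge1}\frac{q_n}n\sum_{k<n}q_k\le2\sum_{k\ge0}q_k^2<\infty .
\]
The assumption on $\Gamma_n$ then forces $\liminf_n\sqrt{\Gamma_n}\,q_n\sum_{k<n}q_k=0$. Since $\|e_n\|$ is nonincreasing, it tends to zero.

(b) Put $a_k=\E\|e_k\|^2$ and $\Delta_k=a_k-a_{k+1}$. We may assume that $a_k>0$. We have $e_k=A^\top y_k$, where each step subtracts $\gamma_kA_ie_k$ from the entries of $y_k$ in $\mathcal I_i$. By \eqref{eq:q}, $\E\|y_{k+1}-y_k\|^2\le\Lambda^2\E q_k^2\le\Lambda^2\Delta_k$. With $Y_k=(\E\|y_k\|^2)^{1/2}$, we get
\[
Y_{k+1}\le Y_k+\Lambda\sqrt{\Delta_k},\qquad a_k=\E\ip{y_k}{Ae_k}\le Y_k\sqrt{\Delta_k}.
\]
Hence $Y_{k+1}\le Y_k(1+\Lambda\Delta_k/a_k)$. Since $(1+\Lambda x)(1-x)^\Lambda\le1$ on $[0,1]$, the product $Y_ka_k^\Lambda$ is nonincreasing. Thus $\Delta_k\ge a_k^{2+2\Lambda}/\|y_0\|^2$. By convexity, $a_{k+1}^{-1-2\Lambda}-a_k^{-1-2\Lambda}\ge\|y_0\|^{-2}$, and summation proves (b).
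\end{proof}

\begin{remark}\label{rem:cap}
Part (a) allows $\Gamma_k=2+\log^2(k+1)$. It covers constant relaxation. It also covers the uncapped rules when $\beta_{\min}>0$, since $\alpha^{\rm ad}\le\delta/\beta_{\min}$, and in particular when all blocks are single rows. Exact projections onto blocks of bounded size are covered too: replace each block by orthogonal rows of equal length with the same span and total weight.

For \eqref{eq:A3} we have $\|A\|_F\|y_0\|\le2$ and $\min_ip_i\ge\frac13$. So Theorem~\ref{thm:finite} shows that no bound as in (b) holds without a cap.
\end{remark}

We now return to the matrix of Section~\ref{sec:construction}, with the rule and the value of $\delta$ for which it was built.

\begin{proposition}\label{prop:escape}
The row iteration for $A=A^{[\eta]}$ with $e_0=u_1$ satisfies $\inf_k\|e_k\|\ge1-\eta$ with probability at least $1-\eta$.
\end{proposition}

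\begin{proof}
\emph{Step 1: a good event.} Consider the following conditions.
\begin{itemize}
\item[(G1)] Each gate $(l,j)$ is first drawn at a step in $[T_{l,j-1},T_{l,j}-L_l)$. In the next $L_l$ steps it is not drawn, and helper $(l,j)$ is drawn at least $R_l$ times.
\item[(G2)] The cleaning row of each stage $l$ is not drawn before step $T_l$. The correcting row is not drawn before step $T_2$.
\item[(G3)] $\sum_k\|Ae_k\|^2\le Q$.
\end{itemize}
A given gate is drawn too early, or again too soon, with probability at most $p_{l,j}(T_{l,j-1}+L_l)=\zeta_l$. It is drawn too late with probability at most $\zeta_l$, because $(1-p)^n\le1/(np)$. Its helper appears too rarely with probability at most $\zeta_l$. Condition (G2) fails with probability at most $\sum_l\zeta_l+\eta/4$. By \eqref{eq:energy}, (G3) fails with probability at most $\eta/4$. The total is at most $\sum_l4N_l\zeta_l+\eta/2<\eta$. We assume (G1)--(G3) from now on, and the rest of the proof is deterministic.

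\emph{Step 2: times at which the error is almost parallel to $u_l$.} We have $e_k\in X_l$ for $k\le T_{l,0}$. Indeed, every block drawn before that step either has its rows in $X_l$ or annihilates $X_l$. Put $k_1=0$. For $l\ge2$, (G3) and \eqref{eq:wait} give a time $k_l\in[T_{l-1},T_{l,0})$ with $C_l\|Ae_{k_l}\|\le\omega_l$. With $a_l=\ip{e_{k_l}}{u_l}$, inequality \eqref{eq:clean} yields
\begin{equation}\label{eq:check}
\|e_{k_l}-a_lu_l\|\le2\omega_l .
\end{equation}
This also holds for $l=1$, where $a_1=1$. We shall prove by induction that
\begin{equation}\label{eq:amplitude}
a_l\ge1-\eta+\eta2^{1-l}.
\end{equation}

\emph{Step 3: a comparison sequence.} Assume \eqref{eq:amplitude} for $l$. Define $\psi_k$ for $k_l\le k\le k_{l+1}$, starting from $\psi_{k_l}=a_lu_l$, as follows. At the first draw of gate $(l,j)$, apply $I-\delta d_{l,j}d_{l,j}^\top$. At every draw of helper $(l,j)$, apply $I-\delta w_{l,j}w_{l,j}^\top$. At the $R_l$-th draw of this helper after the first draw of its gate, also set the $w_{l,j}$-coordinate to zero. At all other steps, leave $\psi$ unchanged.

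Let $n$ be the number of distinct gates of stage $l$ drawn before step $k$. By (G1) and \eqref{eq:turn},
\begin{equation}\label{eq:psi}
\psi_k=a_l\varkappa_l^{\,n}\,u_l(n\theta_l)+s_kw_{l,n},\qquad|s_k|\le1,
\end{equation}
where the last term is absent for $n=0$. Moreover, $s_k=0$ whenever gate $(l,n)$ or gate $(l,n+1)$ is drawn at step $k$. By \eqref{eq:loss} and \eqref{eq:amplitude}, $a_l\varkappa_l^{\,n}\ge1-\eta\ge\frac12$.

\emph{Step 4: the error follows the comparison sequence.} We show by induction on $k$ that
\begin{equation}\label{eq:shadow}
\|e_k-\psi_k\|\le4\omega_l\qquad(k_l\le k\le k_{l+1}).
\end{equation}
The corresponding bound for the earlier stages is part of the induction hypothesis. There are three kinds of step.

(i) A gate of stage $l$ is drawn, or a gate of stage $l-1$ is drawn while $n<N_l$. Let $m$ be $m_l$ or $m_{l-1}$ accordingly, so that $4\omega_l\le m$. By \eqref{eq:visible} and \eqref{eq:psi}, $|\ip{\psi_k}d|\ge2m$, and hence $|\ip{e_k}d|\ge m$. At a first draw we get $|\ip{e_k}g|\ge m$ in the same way.

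All earlier draws of this gate were also of kind (i), in this stage or the previous one, so the same bounds held for them. All these draws occur before step $T_{l'+1}$, where $l'$ is the stage of the gate. No other block has changed its $v$-coordinate, which was initially zero. Indeed, only the correcting row could do so, only for $l'=1$, and (G2) excludes this. Lemma~\ref{lem:gate} therefore applies. Since $I-\delta dd^\top$ is nonexpansive, $\|e-\psi\|$ increases by at most $\omega_l/T_{l+1}$. There are at most $T_{l+1}$ such steps, so together they contribute at most $\omega_l$.

(ii) A helper of stage $l$ is drawn. The same linear nonexpansive map acts on $e$ and $\psi$. Each of the $N_l$ truncations of $\psi$ costs at most $|1-\delta|^{R_l}$. Together they contribute at most $\omega_l$.

(iii) Any other block is drawn. By (G1) and (G2), it is one of the following:
\begin{itemize}
\item a gate of a stage up to $l-2$, a helper of another stage, an earlier cleaning row, or the row $u_0$;
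\item a gate of stage $l-1$ or the cleaning row of stage $l$, with $n=N_l$;
\item the correcting row, with $l\ge3$, or with $l=2$ and $n=N_2$.
\end{itemize}
In each case the block annihilates $\psi_k$, by \eqref{eq:psi}. By \eqref{eq:fejer}, $\|e-\psi\|$ does not increase.

Adding these contributions to \eqref{eq:check} proves \eqref{eq:shadow}. At time $k_{l+1}$ we have $n=N_l$, so
\[
a_{l+1}\ge a_l\varkappa_l^{N_l}-4\omega_l\ge a_l-\eta2^{-l}.
\]
This proves \eqref{eq:amplitude}. Thus $\|e_{k_l}\|\ge1-\eta$ for all $l$, and the claim follows because $\|e_k\|$ is nonincreasing.
\end{proof}

A direct sum raises the probability of failure to one, for the full method \eqref{eq:method}.

\begin{theorem}\label{thm:infinite}
Fix $\delta\in(0,2)$ and one of the rules $\alpha^{\rm ad}$, $\alpha^{\rm ex}$. There are an injective Hilbert--Schmidt matrix $A$ on $\ell^2$, a partition into countably many blocks of at most two rows, and orthonormal right singular vectors $\varphi_1,\varphi_2,\dots$ with the following properties. Let $\hat x=\sum_ns_n\varphi_n$ with $(s_n)\in\ell^2$, and let $b=A\hat x$.
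\begin{enumerate}
\item[(a)] If infinitely many $s_n$ are nonzero, then almost surely the iterates \eqref{eq:method} converge weakly to $\hat x$, but $\inf_k\|x_k-\hat x\|>0$.
\item[(b)] If $\hat x=\varphi_n$, then $\inf_k\|x_k-\hat x\|\ge1-2^{-n}$ with probability at least $1-2^{-n}$.
\item[(c)] For every $(s_n)\in\ell^2$, the cRABEBK iterates with the same blocks converge to $\hat x$ in norm, almost surely.
\end{enumerate}
In (a), one can choose $\hat x\in\bigcap_{q\ge1}\mathcal R((A^\top A)^q)$.
\end{theorem}

\begin{proof}
Let $A=\bigoplus_{n\ge1}2^{-n/2}A^{[2^{-n}]}$, and let $\varphi_n$ be the vector $u_1$ of the $n$-th summand. Then $A$ is injective, $\|A\|_F=1$ and $\beta_{\max}=1$. Each column and each row block belongs to one summand, so \eqref{eq:method} acts on the summands separately. The steps are homogeneous in the error and invariant under rescaling of a block.

As in Lemma~\ref{lem:reduction}, nothing moves in summand $n$ until the column of $\varphi_n$ is drawn, which happens almost surely. After that, the successive row draws in this summand form an infinite independent sequence with the probabilities of $A^{[2^{-n}]}$. Up to idle steps, the error in this summand is therefore $s_n$ times the row iteration for $A^{[2^{-n}]}$ started at $u_1$. Proposition~\ref{prop:escape} gives
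\[
\mathbb P\Big(\inf_k\|x_k-\hat x\|\ge(1-2^{-n})|s_n|\Big)\ge1-2^{-n}.
\]
This proves (b). Letting $n\to\infty$ along the indices with $s_n\neq0$ proves the lower bound in (a).

The error in summand $n$ has norm at most $|s_n|$ and tends weakly to zero by Lemma~\ref{lem:descent}. This gives the weak convergence in (a). For constant relaxation it tends to zero in norm by Theorem~\ref{thm:cap}(a), and (c) follows by dominated convergence over $n$.

Finally, write $A^\top A\varphi_n=\lambda_n\varphi_n$ with $0<\lambda_n\le1$. The choice $s_n=2^{-n}\lambda_n^n$ makes $(s_n\lambda_n^{-q})_n$ square summable for every $q$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The iteration count $K\log(1/t)$ for aRABEBK is attained on a system that constant relaxation solves to the same accuracy in $O(\log(1/t))$ steps. In Hilbert space, adaptive relaxation can almost surely fail to converge in norm on an arbitrarily smooth solution. In both cases a long step moves the error into a poorly conditioned direction and also prevents the next long step. These are worst-case examples. They are compatible with the theorems and experiments of \cite{DXYY}, and they give a reason to cap the relaxation parameter on ill-posed problems.

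Several questions remain open. Theorem~\ref{thm:infinite} uses infinitely many blocks, and we do not know whether norm convergence can fail under independent sampling from finitely many. We have not determined the fastest growth of the cap that preserves convergence. We have also not treated the sparse problem in infinite dimensions.

\begin{thebibliography}{99}
\bibitem{Aka} H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. \emph{Ann. Inst. Statist. Math.}, 11:1--16, 1959.
\bibitem{DT} R. A. DeVore and V. N. Temlyakov. Some remarks on greedy algorithms. \emph{Adv. Comput. Math.}, 5:173--187, 1996.
\bibitem{DXYY} Z. Dong, A. Xiao, G. Yin, and J. Yin. Adaptive randomized extended Bregman-Kaczmarz method for combined optimization problems. arXiv:2601.11157, 2026.
\bibitem{DSS} K. Du, W.-T. Si, and X.-H. Sun. Randomized extended average block Kaczmarz for solving least squares. \emph{SIAM J. Sci. Comput.}, 42:A3541--A3559, 2020.
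\bibitem{Hun} H. S. Hundal. An alternating projection that does not converge in norm. \emph{Nonlinear Anal.}, 57:35--61, 2004.
\bibitem{JLZ} Q. Jin, X. Lu, and L. Zhang. Stochastic mirror descent method for linear ill-posed problems in Banach spaces. arXiv:2207.06584, 2022.
\bibitem{KM} E. Kopeck\'a and V. M\"uller. A product of three projections. \emph{Studia Math.}, 223:175--186, 2014.
\bibitem{KP} E. Kopeck\'a and A. Paszkiewicz. Strange products of projections. arXiv:1508.05029, 2015.
\bibitem{LX} Z. Lu and L. Xiao. On the complexity analysis of randomized block-coordinate descent methods. \emph{Math. Program.}, 152:615--642, 2015.
\bibitem{Nec} I. Necoara. Faster randomized block Kaczmarz algorithms. \emph{SIAM J. Matrix Anal. Appl.}, 40:1425--1452, 2019.
\bibitem{Nes} Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.}, 22:341--362, 2012.
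\bibitem{OD} F. Orabona and R. D'Orazio. New perspectives on the Polyak stepsize: surrogate functions and negative results. arXiv:2505.20219, 2025.
\bibitem{SLTW} F. Sch\"opfer, D. A. Lorenz, L. Tondji, and M. Winkler. Extended randomized Kaczmarz method for sparse least squares and impulsive noise problems. \emph{Linear Algebra Appl.}, 652:132--154, 2022.
\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.
\bibitem{Tem} V. N. Temlyakov. Weak greedy algorithms. \emph{Adv. Comput. Math.}, 12:213--227, 2000.
\bibitem{ZHSX} Y. Zeng, D. Han, Y. Su, and J. Xie. On adaptive stochastic extended iterative methods for solving least squares. arXiv:2405.19044, 2024.
\bibitem{ZF} A. Zouzias and N. M. Freris. Randomized extended Kaczmarz for solving least squares. \emph{SIAM J. Matrix Anal. Appl.}, 34:773--793, 2013.
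\end{thebibliography}
\end{document}
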